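# By how much can the maximum likelihood estimator of a bounded normal mean be improved? Large convex bodies, and balls in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $X\sim N_p(\theta,I_p)$, squared error loss, and $\theta$ restricted to a convex body $\Theta$, we study the largest amount $\Gamma(\Theta)$ by which the risk of the maximum likelihood estimator $\delta_{\rm mle}$ can be lowered at all points of $\Theta$ at once. When $\Theta$ lies between concentric balls of radii $m\ge 32p$ and $M$, we prove that
$$(1+CpM^2/m^3)^{-2}\le \Gamma(\Theta)/4\Lambda(\Theta)\le 1,$$
where $\Lambda(\Theta)$ is the first Dirichlet eigenvalue and $C$ is a universal constant. No smoothness of the boundary is required. The bound follows from an additivity theorem: on such bodies, the gain over $X$ of an estimator that moves $X$ only slightly near and beyond the boundary can be added in full to the gain of $\delta_{\rm mle}$. For balls, we obtain the exact asymptotics of the best absolute and relative improvements as $p\to\infty$, uniformly in the radius, in terms of a univariate variational problem. A phase transition occurs at a radius proportional to $p$.

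*AMS 2020 subject classifications.* 62C15, 62C20, 62F10, 62F30, 62H12.

*Keywords and phrases:* Restricted parameters, maximum likelihood, degree of inadmissibility, convex bodies, Dirichlet eigenvalue, second order minimaxity, phase transition.

## 1 Introduction

Consider estimating $\theta$ from $X\sim N_p(\theta,I_p)$, with risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$, when $\theta$ belongs to a known convex body $\Theta$, that is, a compact convex set with non-empty interior. The leading case is the ball $\Theta(m)=\{\theta:\|\theta\|\le m\}$. Boxes, simplices and bounded ordered means are other cases; see [12] and [16] for surveys. The maximum likelihood estimator $\delta_{\rm mle}$ is the projection of $X$ onto $\Theta$, and it is inadmissible. Dominating estimators are given in [3], [6] and [11] for intervals and balls, and in [13] and [14] for certain cones.

Kortbi and Marchand [8] singled out the size of the possible improvement as a basic unresolved question. With $\Delta(\theta,\delta)=R(\theta,\delta_{\rm mle})-R(\theta,\delta)$, we measure it by
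$$\Gamma(\Theta)=\sup_\delta\inf_{\theta\in\Theta}\Delta(\theta,\delta),\qquad 
\gamma(\Theta)=\sup_\delta\inf_{\theta\in\Theta}\frac{\Delta(\theta,\delta)}{R(\theta,\delta_{\rm mle})},\tag{1.1}$$
the suprema being over all estimators. We write $R_*(\Theta)$ for the minimax risk, and
$$\Lambda(\Theta)=\inf\Big\{\int\|\nabla\varphi\|^2:\ \varphi\in C_c^\infty({\rm int}\,\Theta),\ \int\varphi^2=1\Big\}$$
for the first Dirichlet eigenvalue. For the ball, $\Lambda=j^2/m^2$, where $j$ is the first positive zero of the Bessel function of order $p/2-1$, and $j\sim p/2$ as $p\to\infty$. The earlier findings closest to ours are the following.

**Theorem 1.1.** **(a)** ([8]) *Let $m=d\sqrt p$ with $d$ fixed and $p\to\infty$. The limiting relative gain over $\delta_{\rm mle}$ of the truncated linear minimax estimator is smallest at the boundary of $\Theta(m)$, where it equals $\frac12(1-d/\sqrt{1+d^2})$.*

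**(b)** ([1], [9]) *For fixed $p$ and $m\to\infty$, $R_*(\Theta(m))=p-4j^2/m^2+o(m^{-2})$.*

**(c)** ([4], [5]) *$\gamma(\Theta)$ is bounded away from $1$, uniformly in $p$ and $\Theta$.*

Levit [9], [10] developed the link in (b) with the Dirichlet problem for general domains. These results, like Hartigan's theorem on the uniform prior [7], measure gains relative to $X$. Gains relative to $\delta_{\rm mle}$ are harder to obtain. Near the boundary of a large body, the risk of $\delta_{\rm mle}$ is already below $p$ by an amount far greater than $4\Lambda$, and a dominating estimator must keep all of this advantage at every point.

We show that, for large bodies, keeping this advantage costs nothing to first order, and we locate the radius at which this stops being true for balls. Our condition on the body is that, after a translation,
$$\Theta(m)\subset\Theta\subset\Theta(M),\qquad m\ge32p.\tag{1.2}$$
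The findings are as follows.

**(A)** Under (1.2), suppose that $\delta$ has continuous risk and moves $x$ by at most a small constant times $(m/M)^2$ when $x$ is near the boundary or outside $\Theta$. Then some Bayes estimator gains at least as much over $\delta_{\rm mle}$ as $\delta$ gains over $X$, at every $\theta\in\Theta$ (Theorem 3.1).

**(B)** Under (1.2), $\Gamma(\Theta)$ and $p\gamma(\Theta)$ equal $4\Lambda(\Theta)$ up to a factor $(1+CpM^2/m^3)^2$ (Theorem 3.2). In particular, for every fixed convex body, $\Gamma(t\Theta)=4\Lambda(\Theta)t^{-2}+O(t^{-3})$ as $t\to\infty$.

**(C)** For the ball, put $\alpha=m/\sqrt{m^2+p}$. As $p\to\infty$, uniformly in $m>0$,
$$\Gamma(\Theta(m))\sim m^2(1-\alpha)^2\,H\Big(\frac p{2m}\Big),\qquad \gamma(\Theta(m))\sim\frac{1-\alpha}2\,H\Big(\frac p{2m}\Big)$$
(Theorem 3.4). The function $H$ equals $4$ on an interval $(0,\mu_*]$, is less than $4$ beyond it, and tends to $1$ at infinity. Hence the value in Theorem 1.1(a) is optimal among all estimators when $m=d\sqrt p$. The same formula understates the optimum by a factor $4$ when $m/p$ is large.

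Section 2 expresses (1.1) through Bayes risks and proves the boundary inequality on which (A) and (B) rest. Section 3.1 treats convex bodies for finite $p$, and Section 3.2 treats balls for large $p$. Section 4 discusses what remains open, and two proofs are deferred to the Appendix.

## 2 A Bayesian representation for the difference of risks

For a prior $\pi$ on $\Theta$, let $f$ be the marginal density of $X$, let $\delta_\pi(x)=x+\nabla\log f(x)$ be the Bayes estimator, and let $B(\pi)$ be its Bayes risk. Being unique Bayes, $\delta_\pi$ is admissible. Without a subscript, $E$ and $P$ refer to the joint law of $(\theta,X)$. We set
$$N(x)=x-\delta_{\rm mle}(x),\qquad h=\delta_{\rm mle}-\delta_\pi=-\nabla\log f-N,$$
$$J(\pi)=\int R(\theta,\delta_{\rm mle})\,d\pi-B(\pi)=E\|h(X)\|^2 .$$
Treating an excess Bayes risk as an energy integral of this type goes back to Brown [2]. For a weakly differentiable vector field $\xi$ with $E\|\xi\|^2+E\|\nabla\xi\|<\infty$, Stein's identity [15] reads
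$$E[\operatorname{div}\xi-\langle\xi,N\rangle]=E\langle\xi,h\rangle.\tag{2.1}$$
We write $t_+=t\vee0$ and $t_-=(-t)\vee0$.

**Lemma 2.1.** **(a)** *If $q$ is continuous on $\Theta$ and $J(\pi)\ge\int q\,d\pi$ for all $\pi$, then some Bayes estimator satisfies $\Delta(\theta,\delta_{\pi^*})\ge q(\theta)$ for all $\theta\in\Theta$.*

**(b)** *$\Gamma=\inf_\pi J(\pi)$ and $\gamma=\inf_\pi J(\pi)/(J(\pi)+B(\pi))$. Both suprema in (1.1) are attained by Bayes estimators.*

**(c)** *$\Gamma\le p\gamma\le p-R_*\le4\Lambda$.*

**Proof.** **(a)** This is the usual least favourable prior argument. Put $\tilde q=R(\cdot,\delta_{\rm mle})-q$. The functional $B$ is an infimum of weakly continuous linear functionals, one for each $\Theta$-valued estimator. Thus $B(\pi)-\int\tilde q\,d\pi$ attains its maximum $v\le0$ at some $\pi^*$.

Let $\pi_\epsilon$ be $(1-\epsilon)\pi^*$ plus a mass $\epsilon$ at $\theta$. Since $B(\pi_\epsilon)\ge(1-\epsilon)B(\pi^*)+\epsilon R(\theta,\delta_{\pi_\epsilon})$, maximality gives $R(\theta,\delta_{\pi_\epsilon})-\tilde q(\theta)\le v$. As $\epsilon\to0$, $\delta_{\pi_\epsilon}\to\delta_{\pi^*}$ pointwise and boundedly, and (a) follows.

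**(b)** For all $\delta$ and $\pi$ we have $\int\Delta(\theta,\delta)\,d\pi\le J(\pi)$, which gives the upper bounds. For the converses, apply (a) with $q$ constant, and with $q$ a multiple of $R(\cdot,\delta_{\rm mle})$.

**(c)** The first two inequalities follow from $R(\theta,\delta_{\rm mle})\le p$. For a prior density $\varphi^2$ with $\varphi\in C_c^\infty({\rm int}\,\Theta)$, the Cauchy–Schwarz inequality gives
$$p-B(\pi)=\int\frac{\|\nabla f\|^2}{f}\le4\int\|\nabla\varphi\|^2,\tag{2.2}$$
and the third follows. □

Bayes estimators are analytic, while $\delta_{\rm mle}$ has a kink at the boundary. The next lemma gives a quantitative form of this classical observation on a line.

**Lemma 2.2.** *Let $F(t)=e^{-t^2/2}\int e^{ts}\nu(ds)$ be finite on $\mathbb R$, with $\nu$ a non-zero positive measure. Then*
$$\int_{-2}^2\Big(\frac{F'(t)}{F(t)}+t_+\Big)^2F(t)\,dt\ \ge\ 10^{-5}\max_{[-2,2]}F .$$

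**Proof.** Define $w>0$ by $w^2=Fe^{t_+^2/2}$, and normalize so that $\max_{[-2,2]}w=1$. Then $F\le1$ on $[-2,2]$, and the integral equals
$$4\int_{-2}^2w'^2e^{-t_+^2/2}\,dt\ \ge\ e^{-2}\big(1-\min_{[-2,2]}w\big)^2 .$$
It therefore suffices to show that $\min w^2<0.98$.

Let $L=Fe^{t^2/2}=w^2e^{t_-^2/2}$, and
$$D(t)=L(t-1)-2L(t)+L(t+1)=\int e^{ts}(e^{s/2}-e^{-s/2})^2\,\nu(ds).$$
By the Cauchy–Schwarz inequality, $D(0)^2\le D(1)D(-1)$. If $w^2\ge0.98$ on $[-2,2]$, then $D(1)\le0.04$, $D(-1)\le e^2+1<8.4$, and $D(0)\ge0.98(e^{1/2}+1)-2>0.59$. This is impossible, since $0.59^2>0.336$. □

Now let $Q=\{x:x+\Theta(2)\subset\Theta\}$, and let $J_0(\pi)=E[\|h\|^2;X\notin Q]$. The main inequality says that $\delta_\pi$ can be close to $\delta_{\rm mle}$ in mean square only if $X$ rarely approaches the boundary.

**Lemma 2.3.** *Under (1.2), every prior on $\Theta$ satisfies*
$$P(X\notin Q)+E\|N\|\le C_0\,(M/m)^2J_0(\pi),\qquad C_0=4\cdot10^6 .$$

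**Proof.** It is enough to treat polytopes. Indeed, take polytopes with $\Theta\subset\Theta_k\subset(1+1/k)\Theta$, and keep $\pi$ fixed. The projections and the indicators of the sets $Q_k$ converge pointwise, so dominated convergence applies.

Let then $\Theta=\{x:\langle x,n_i\rangle\le a_i\text{ for all }i\}$, with finitely many unit vectors $n_i$. The polytope $Q$ is obtained by replacing $a_i$ with $a_i-2$, and it contains $(1-2/m)\Theta$. Let $u$ be the distance to $Q$. Outside $Q$, put $n=\nabla u$ and $\sigma=\langle x,n\rangle$.

The layer $S=\{0<u<2\}$ is contained in $\Theta$, so $N=0$ on $S$. Since $n$ is an outer normal of $Q\supset\Theta(m-2)$, we also have $m/2\le\sigma\le M$ on $S$. Let $S_1$ consist of the points of $S$ whose projection on $Q$ lies in the relative interior of a facet, and let $S_2=S\setminus S_1$. We bound in turn the mass of $S_1$, of $S$, and of the rest of the complement of $Q$.

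*Step 1: facets.* Let $y$ be in the relative interior of a facet of $Q$ with normal $n_i$. The point $y+2n_i$ belongs to $\Theta$ and to its supporting hyperplane with normal $n_i$. Hence, along $x=y+(2+t)n_i$ with $|t|\le2$, we have $N=t_+n_i$.

The function $F(t)=f(x)$ has the form required in Lemma 2.2, and $\langle h,n_i\rangle=-(F'/F+t_+)$. Thus
$$\int_{-2}^0F\,dt\le2\cdot10^5\int_{-2}^2\|h\|^2F\,dt .$$
The normal rays of $Q$ are disjoint and lie outside $Q$. Integrating over $y$ gives
$$P(S_1)\le2\cdot10^5J_0.\tag{2.3}$$

*Step 2: edges and corners.* We use a weighted form of Minkowski's integral formula for the mean curvature. Where the projection on $Q$ lies in the relative interior of a face of codimension $k$, $u$ is the distance to the affine hull of that face, so $\operatorname{div}n=(k-1)/u$ almost everywhere. In particular, $\operatorname{div}n\ge\frac12\,1_{S_2}$ on $S$.

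Take $\xi=\chi(u)(x-\sigma n)$, with $\chi\in C_c^\infty(0,2)$ and $0\le\chi\le1$. This field is Lipschitz and orthogonal to $n$, and $\|\xi\|\le M\chi$. As $\sigma$ grows at unit rate along normal rays,
$$\operatorname{div}\xi=\chi(u)\,(p-1-\sigma\operatorname{div}n).$$
Applying (2.1) and letting $\chi\uparrow1$, we obtain
$$\tfrac12E[\sigma;S_2]\le pP(S)+M\sqrt{P(S)J_0}.$$
Put $A=E[\sigma;S]$, so that $P(S)\le2A/m$. Since $m\ge32p$,
$$A\le MP(S_1)+\frac{4p}mA+2M\sqrt{\frac{2AJ_0}m}\le MP(S_1)+\frac A8+\frac A4+\frac{8M^2}mJ_0 .$$
With (2.3), this yields
$$A\le C_1M^2J_0/m,\qquad C_1=3.3\cdot10^5.\tag{2.4}$$

*Step 3: beyond the layer.* Let $\|x\|_\Theta=\inf\{t>0:x\in t\Theta\}$, and take $\xi=\eta\,\zeta\,x$ with
$$\eta=(u/2)\wedge1,\qquad\zeta=1+(1+m-m\|x\|_\Theta)_+ .$$
This field is Lipschitz and vanishes on $Q$. Outside $Q$ we have $\|x\|_\Theta\ge1-2/m$, so that
$$1\le\zeta\le4,\qquad\langle x,\nabla\zeta\rangle\le-\frac m2\,1\{\|x\|_\Theta<1+1/m\}.$$
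Since $\Theta\supset\Theta(m)$, we also have $\langle x,N\rangle\ge m\|N\|+\|N\|^2$, and $\|N\|\ge1$ whenever $\|x\|_\Theta\ge1+1/m$. Therefore
$$\operatorname{div}\xi-\langle\xi,N\rangle\le4p\eta+2\sigma1_S-\frac m2\,\eta\,(1+\|N\|)-\eta\|N\|^2 .$$
On the other hand,
$$|\langle\xi,h\rangle|\le4\eta(M+\|N\|)\|h\|\le\eta\Big\{\frac m8+\|N\|^2+\frac{36M^2}m\|h\|^2\Big\}.$$
By (2.1) and $4p\le m/8$,
$$\frac m4E[\eta(1+\|N\|)]\le2A+\frac{36M^2}mJ_0 .$$
Finally, $\eta=1$ outside $Q\cup S$, and $N=0$ on $Q\cup S$. Using (2.4),
$$P(X\notin Q)+E\|N\|\le\frac{2A}m+E[\eta(1+\|N\|)]\le(10C_1+144)\frac{M^2}{m^2}J_0 .\qquad\square$$

## 3 Analytical risk comparisons

### 3.1 Finite p

Recall that $p-R(\theta,\delta)$ is the gain of $\delta$ over $X$. We first show that such a gain can be added to that of $\delta_{\rm mle}$.

**Theorem 3.1.** *Assume (1.2), and put $\beta=m^2/(8C_0M^2)$. Let $\delta(x)=x-\xi(x)$ have finite and continuous risk on $\Theta$, with $\|\xi(x)\|\le\beta$ for $x\notin Q$. Then there is a prior $\pi^*$ on $\Theta$ such that*
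$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_{\pi^*})\ \ge\ p-R(\theta,\delta)+3\beta P_\theta(X\notin\Theta)\qquad\text{for all }\theta\in\Theta .$$

**Proof.** Fix a prior $\pi$. Since $E[X-\theta\mid X]=N+h$, we have
$$\int(p-R(\theta,\delta))\,d\pi=2E\langle\xi,N+h\rangle-E\|\xi\|^2 .$$
Using $\|h-\xi\|^2\ge\frac12\|h\|^2-\|\xi\|^2$ outside $Q$, we get
$$J(\pi)-\int(p-R(\theta,\delta))\,d\pi=E\|h-\xi\|^2-2E\langle\xi,N\rangle\ \ge\ \tfrac12J_0-\beta^2P(X\notin Q)-2\beta E\|N\| .$$
Lemma 2.3 gives $\frac12J_0\ge4\beta\{P(X\notin Q)+E\|N\|\}$. As $\beta\le1$, the right side is at least $3\beta P(X\notin\Theta)$. Lemma 2.1(a) completes the proof. □

**Example 1.** Let $p\ge3$, and suppose that (1.2) holds with $(p-2)/(m-2)\le\beta$. Since $Q\supset\Theta(m-2)$, Theorem 3.1 applies to the James–Stein estimator. Hence some Bayes estimator improves on $\delta_{\rm mle}$ by at least the full James–Stein gain $(p-2)^2E_\theta\|X\|^{-2}$, everywhere on $\Theta$. For a ball, this holds as soon as $m/p$ exceeds a universal constant.

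We now determine the degree of inadmissibility. As in the work of Bickel and Levit, we shrink along the logarithmic gradient of a ground state.

**Theorem 3.2.** *Under (1.2), and with $C=40C_0$,*
$$4\Lambda(\Theta)\Big(1+\frac{CpM^2}{m^3}\Big)^{-2}\le\Gamma(\Theta)\le p\,\gamma(\Theta)\le p-R_*(\Theta)\le4\Lambda(\Theta).$$

**Proof.** In view of Lemma 2.1(c), only the first inequality is needed. Put $L=1+2(p+1)/\beta$ and $t=1+L/m$. Then $t\le1+CpM^2/m^3$ and $t\Theta\supset\Theta+\Theta(L)$. Let $\varphi>0$ be the first Dirichlet eigenfunction of $t\Theta$, with eigenvalue $\Lambda'=\Lambda(\Theta)/t^2$. The field $\xi_0=-2\nabla\log\varphi$ satisfies
$$2\operatorname{div}\xi_0-\|\xi_0\|^2=4\Lambda' .$$

Suppose that $\|N(x)\|\le1$. The function $(y,z)\mapsto\varphi(y)e^{\sqrt{\Lambda'}z}$ is positive and harmonic on the open ball of radius $L-1$ about $(x,0)$ in $\mathbb R^{p+1}$. By the standard gradient estimate for positive harmonic functions, the gradient of its logarithm at the centre has norm at most $(p+1)/(L-1)$. That is,
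$$\|\xi_0(x)\|^2+4\Lambda'\le\beta^2 .$$

Take $\xi=\omega\xi_0$ with $\omega=(1-\|N\|)_+$. This field is Lipschitz, has compact support, and is bounded by $\beta$. Almost everywhere,
$$2\operatorname{div}\xi-\|\xi\|^2=4\Lambda'\omega+\omega(1-\omega)\|\xi_0\|^2+2\langle\nabla\omega,\xi_0\rangle\ \ge\ 4\Lambda'-3\beta\,1\{x\notin\Theta\}.$$
By Stein's identity, $\delta(x)=x-\xi(x)$ satisfies $p-R(\theta,\delta)\ge4\Lambda'-3\beta P_\theta(X\notin\Theta)$. Theorem 3.1 then gives $\Gamma(\Theta)\ge4\Lambda'$. □

Dilating a fixed body by $t=\sqrt n$ corresponds to observing a sample of size $n$. In that setting, we can also describe which non-constant gains are attainable.

**Corollary 3.1.** *Fix $p$ and a convex body $\Theta$, and let $t\to\infty$.*

**(a)** *$\Gamma(t\Theta)=4\Lambda(\Theta)t^{-2}+O(t^{-3})$. For large $t$, some admissible estimator dominates $\delta_{\rm mle}$ on $t\Theta$ and has maximum risk $R_*(t\Theta)+O(t^{-3})$.*

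**(b)** *For every continuous function $v$ on $\Theta$,*
$$\sup_\delta\inf_{\theta\in t\Theta}\{t^2\Delta(\theta,\delta)-v(\theta/t)\}\ \longrightarrow\ \Lambda_v=\inf_\varphi\int(4\|\nabla\varphi\|^2-v\varphi^2),$$
*where $\varphi$ ranges over $C_c^\infty({\rm int}\,\Theta)$ with $\int\varphi^2=1$. Thus the gain $t^{-2}v(\theta/t)$ is attainable for large $t$ if $\Lambda_v>0$, and is not if $\Lambda_v<0$.*

**Proof.** We may assume that the origin is interior to $\Theta$. Part (a) follows from Theorem 3.2, since a Bayes estimator attaining $\Gamma$ has risk at most $p-\Gamma$.

In (b), the upper bound follows by averaging over the dilated prior $\varphi^2$ and using (2.2). For the lower bound, both sides are 1-Lipschitz in $v$ for the supremum norm, so we may take $v\in C_c^\infty(\mathbb R^p)$. Let $\varphi>0$ be the Dirichlet ground state of $-4\nabla^2-v$ on $(1+\epsilon)\Theta$, with eigenvalue $\Lambda_{v,\epsilon}$. Let $\zeta$ be a smooth compactly supported field equal to $-2\nabla\log\varphi$ near $\Theta$.

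For $\delta(x)=x-t^{-1}\zeta(x/t)$, Stein's identity gives
$$t^2(p-R(\theta,\delta))=\Lambda_{v,\epsilon}+v(\theta/t)+o(1),$$
uniformly on $t\Theta$. Theorem 3.1 applies for large $t$, since $\beta$ does not depend on $t$. Finally, rescaling the test functions shows that $\Lambda_{v,\epsilon}\to\Lambda_v$ as $\epsilon\to0$. □

**Example 2.** For the interval, $\Gamma([-m,m])=\pi^2/m^2+O(m^{-3})$. For bounded ordered means $0\le\theta_1\le\dots\le\theta_p\le t$, the estimator $\delta_{\rm mle}$ is bounded isotonic regression. The ground state is proportional to $\det[\sin(k\pi\theta_i/t)]_{i,k\le p}$, so that for fixed $p$,
$$\Gamma=\frac{2\pi^2p(p+1)(2p+1)}{3t^2}+O(t^{-3}).$$

**Remark 1.** Some dependence on $M$ is needed in Theorem 3.2. For $p\ge2$, let $\Theta$ be the convex hull of $\Theta(m)$ and a point of norm $M$, and let $M\to\infty$ with $m$ fixed. Seen from this point, $\Theta$ converges locally to a half-line, and the projections converge too. For a fixed compactly supported prior on the half-line, the limit of $J$ is at most the Fisher information of that prior, by (2.2) in dimension one. This can be arbitrarily small, so $\Gamma(\Theta)\to0$. Yet $\Theta$ lies in a slab of width $2m$, so $4\Lambda(\Theta)\ge\pi^2/m^2$.

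### 3.2 Balls and an asymptotic framework for large p

From now on, $\Theta=\Theta(m)$, and we put
$$\alpha=\frac m{\sqrt{m^2+p}},\qquad b=m(1-\alpha),\qquad\lambda=\|\theta\|,\qquad\rho=\|X\|,\qquad T=\frac{\langle\theta,X\rangle}\rho .$$
Splitting $X$ along $\theta$ and its orthogonal complement gives
$$\rho^2=(\lambda+Z)^2+V,\qquad T=\lambda(\lambda+Z)/\rho,$$
where $Z\sim N(0,1)$ and $V\sim\chi^2_{p-1}$ are independent of each other and of $\lambda$. For an orthogonally invariant prior, $\delta_\pi(X)=E[T\mid\rho]\,X/\rho$. This is the conditioning on $\|X\|$ used in [11], and it gives
$$J(\pi)=E\big(E[\rho\wedge m-T\mid\rho]\big)^2,\qquad B(\pi)\ge E[\lambda^2-T^2]=E[\lambda^2V/\rho^2].\tag{3.1}$$

Theorem 3.2 is accurate when $m/p$ is large. The next bound is accurate when $p$ and $p/m$ are both large.

**Theorem 3.3.** *For all $(m,p)$, $|\sqrt{\Gamma(\Theta(m))}-b|\le6\alpha$. If $c=b-6\alpha>0$, then $\delta_{\rm mle}(X)-cX/\|X\|$ improves on $\delta_{\rm mle}$ by at least $c^2$ throughout $\Theta(m)$.*

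**Proof.** Fix $\theta$, put $s=\sqrt{\lambda^2+p}$, and let $\|\cdot\|_2$ be the $L^2(P_\theta)$ norm. Since ${\rm Var}(\rho^2)\le4s^2$, we have $\|\rho-s\|_2\le2$. Moreover,
$$\Big|T-\frac{\lambda^2}s\Big|\le\frac\lambda s(|\rho-s|+|Z|),\qquad|\rho\wedge m-s\wedge m|\le\frac{s\wedge m}s|\rho-s| ,$$
with $\lambda/s\le\alpha$ and $(s\wedge m)/s\le\sqrt2\,\alpha$. Setting $b_\lambda=s\wedge m-\lambda^2/s$, we obtain
$$\|\rho\wedge m-T-b_\lambda\|_2\le6\alpha.\tag{3.2}$$
We have $b_m=b$, and $b_\lambda\ge b$ for all $\lambda\le m$. For $s\ge m$, this holds because $\lambda^2/s$ increases in $\lambda$. For $s<m$, it holds because $b_\lambda=p/s>p/m>b$.

By (3.1) and (3.2), the uniform prior on the boundary has $J\le(b+6\alpha)^2$. Conversely, if $c>0$, the gain of the stated estimator is $2cE_\theta[\rho\wedge m-T]-c^2\ge c^2$. □

There remains the regime $p/2m\to\mu\in(0,\infty)$. If $\theta$ is at a fixed distance $\tau$ from the boundary, then $\|X\|-m$ is asymptotically $N(\mu-\tau,1)$. For a probability measure $G$ on $[0,\infty)$, and with $\phi$ the standard normal density, we therefore put $F(y)=\int\phi(y-\mu+\tau)\,G(d\tau)$ and define
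$$J_\mu(G)=\int\Big(2\mu-y_+-\frac{F'(y)}{F(y)}\Big)^2F(y)\,dy,\qquad H(\mu)=\mu^{-2}\inf_GJ_\mu(G).\tag{3.3}$$

**Lemma 3.1.** *The function $H$ is positive and continuous on $(0,\infty)$. There is a constant $\mu_*\in[5\cdot10^{-7},1/\sqrt6\,]$ such that $H=4$ on $(0,\mu_*]$ and $H<4$ on $(\mu_*,\infty)$. Furthermore, $H(\mu)<1$ for $\mu\ge1$, and $H(\mu)\to1$ as $\mu\to\infty$.*

**Lemma 3.2.** *If $p\to\infty$ and $p/2m\to\mu\in(0,\infty)$, then $\Gamma(\Theta(m))\to\mu^2H(\mu)$. For each $\epsilon>0$, there are orthogonally invariant priors, supported within a fixed distance of the boundary, with $\limsup J\le\mu^2H(\mu)+\epsilon$.*

Both lemmas are proved in the Appendix. Together with Theorems 3.2 and 3.3, they cover all radii.

**Theorem 3.4.** *As $p\to\infty$, uniformly in $m>0$,*
$$\frac{\Gamma(\Theta(m))}{m^2(1-\alpha)^2H(p/2m)}\to1,\qquad\frac{\gamma(\Theta(m))}{\frac12(1-\alpha)H(p/2m)}\to1 .$$

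**Proof.** By passing to subsequences, we may assume that $p/2m\to\mu\in[0,\infty]$.

If $\mu=0$, Theorem 3.2 with $M=m$ gives $\Gamma\sim p\gamma\sim4j^2/m^2\sim p^2/m^2$. Since $1-\alpha\sim p/2m^2$ and $H(p/2m)=4$ eventually, both claims follow.

If $\mu=\infty$, then $b/\alpha=p/(\sqrt{m^2+p}+m)\to\infty$. Theorem 3.3 gives $\Gamma\sim b^2$, while $H(p/2m)\to1$. If $0<\mu<\infty$, then $b\to\mu$ and Lemmas 3.1 and 3.2 apply. This proves the first claim.

It remains to treat $\gamma$ when $\mu>0$. The estimator $\alpha^2X$ has risk at most $p\alpha^2$, so $B(\pi)\le p\alpha^2$ for every prior. The priors that give the upper bounds in Theorem 3.3 and Lemma 3.2 have $\lambda/m\to1$ uniformly. For these, (3.1) and Fatou's lemma give $B(\pi)\sim p\alpha^2=m^2(1-\alpha^2)$. By Lemma 2.1(b), with $H=H(p/2m)$,
$$\gamma\sim\frac\Gamma{\Gamma+p\alpha^2}\sim\frac{(1-\alpha)H}{(1-\alpha)H+1+\alpha}.$$
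The denominator tends to $2$, since either $H\to1$ or $\alpha\to1$. □

When $p\to\infty$ and $m/\sqrt p\to\infty$, the bounds $p^2/(m^2+p)\le p-R_*\le4j^2/m^2$ show that $p-R_*\sim p^2/m^2$. This is the largest uniform gain over $X$. Theorem 3.4 tells us what fraction of it is available over $\delta_{\rm mle}$.

**Corollary 3.2.** *Let $c_*=1/(2\mu_*)$. Suppose that $p\to\infty$, $m/\sqrt p\to\infty$ and $m/p\to c\in[0,\infty]$. Then $\Gamma/(p-R_*)$ converges. The limit is $1$ if $c\ge c_*$, lies in $(0,1)$ if $c<c_*$, and is $1/4$ if $c=0$.*

**Remark 2.** The James–Stein gain is at least $(p-2)^2/(m^2+p)$ on $\Theta(m)$. By Corollary 3.2, the conclusion of Example 1 therefore fails for large $p$ when $m/p\to c\in(0,c_*)$. The requirement there that the radius be of order $p$ cannot be weakened.

**Remark 3.** For $m=d\sqrt p$, Theorem 3.4 gives $\gamma\to\frac12(1-d/\sqrt{1+d^2})$. Kortbi and Marchand [8] found this to be the best guaranteed relative gain within the truncated linear class, and we now see that no other estimator does better in the limit. For $d=1$, for instance, their figure of about $14.6\%$ is optimal.

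## 4 Concluding remarks

We have found the exact asymptotic degree of inadmissibility of $\delta_{\rm mle}$ in two settings: for convex bodies with $pM^2/m^3\to0$, and for balls of any radius as $p\to\infty$. In the first setting, requiring domination of $\delta_{\rm mle}$ does not reduce the second order minimax gain. In the second, it does so for $\sqrt p\ll m$ precisely below a critical radius proportional to $p$.

The results have several limitations. The constants $C_0$ and $C$ are large and have not been optimized. The critical ratio $c_*$ is characterized by (3.3), but we have only shown that $\sqrt{3/2}\le c_*\le10^6$. The Bayes estimators of Section 3.1 are specified by a concave maximization over priors, and not in closed form. The best dependence on $M/m$ in Theorem 3.2 is unknown, and we have not determined the supremum of $\gamma(\Theta)$ over all convex sets, the constant studied in [4] and [5].

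## 5 Appendix

Let $I(F)=\int F'^2/F$ and $s_\mu(y)=(2+4\mu y-y^2)1\{y>0\}$. Expanding the square in (3.3) in two ways, with an integration by parts in the first, we get
$$J_\mu(G)-4\mu^2\ =\ I(F)-\int s_\mu F\ =\ \int\Big(\frac{F'}F+y_+\Big)^2F-4\mu\int y_+F.\tag{5.1}$$
We use $Y=\mu-\tau+Z$ for a variable with density $F$. Note that
$$F'(y)/F(y)=-E[Z\mid Y=y]=\mu-y-E[\tau\mid Y=y].\tag{5.2}$$

**Proof of Lemma 3.1**

Put $e(\mu)=\mu^2(H(\mu)-4)$ and $k_\mu(\tau)=E\,s_\mu(\mu-\tau+Z)$. By (5.1),
$$e(\mu)=\inf_G\Big\{I(F)-\int k_\mu\,dG\Big\},$$
and $I(F)$ does not depend on $\mu$. Choosing $G$ with $I(F)$ small and translating it to infinity shows that $e\le0$. Also,
$$\frac{\partial k_\mu(\tau)}{\partial\mu}=2\phi(\mu-\tau)+E[(4\mu+2Y)1\{Y>0\}\mid\tau].$$
This is positive, and bounded uniformly in $\tau\ge0$ when $\mu$ is bounded. Hence $e$ is continuous and nonincreasing.

Since $\tau\ge0$, we have $F(y)\le F(0)e^{\mu y-y^2/2}$ for $y>0$. Therefore
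$$\int y_+F\le K(\mu)F(0),\qquad K(\mu)=\int_0^\infty ye^{\mu y-y^2/2}\,dy,\tag{5.3}$$
and $K(\mu)<5$ for $\mu\le1$. By (5.1) and Lemma 2.2,
$$J_\mu(G)-4\mu^2\ge(10^{-5}-20\mu)F(0)\qquad\text{for }\mu\le1 .$$
Thus $e=0$ on $(0,5\cdot10^{-7}]$.

Now let $G$ be the point mass at $0$, and put $W=(Z-\mu)_+$. Then
$$J_\mu(G)=\mu^2-2\mu EW+EW^2<\mu^2+\tfrac12 ,$$
so $e(1/\sqrt6)<0$. The existence of $\mu_*$ follows by continuity and monotonicity. Integration by parts gives $2EW=E[W^2(\mu+W)]>\mu EW^2$, so the same $G$ shows that $H(\mu)<1$ for $\mu\ge1$.

For any $G$, the Cauchy–Schwarz inequality gives
$$\sqrt{J_\mu(G)}\ge2\mu-\int y_+F\ge2\mu-E(\mu+Z)_+=\mu-EW,\tag{5.4}$$
whence $H(\mu)\to1$. Finally, Lemma 2.2 applied to $F(y)e^{-2\mu y}$ gives $J_\mu(G)\ge10^{-5}e^{-4\mu}F(0)$. With (5.3) and the first inequality of (5.4), this yields
$$2\mu\le\sqrt{J_\mu(G)}+10^5e^{4\mu}K(\mu)J_\mu(G)$$
for every $G$. Hence $H(\mu)>0$. □

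**Proof of Lemma 3.2**

Put $\tau=m-\lambda$ and $Y_p=\rho-m$. We have $V/2m\to\mu$ in probability, with bounded moments of every order. If $\tau$ stays bounded, then $Y_p-(\mu-\tau+Z)\to0$ in probability. If $\tau\to\infty$, then $Y_p\to-\infty$ in probability. In all cases,
$$(Y_p)_+\le|Z|+V/2m.\tag{5.5}$$

*Upper bound.* Let $G$ have compact support. Give $\theta$ a uniformly distributed direction and norm $m-\tau$, with $\tau\sim G$. Then
$$m-T=\tau+\lambda\Big(1-\frac{\lambda+Z}\rho\Big)\to\tau+\mu,\qquad m-\rho\wedge m=(Y_p)_-\to Y_- ,$$
both in $L^2$. For the first limit, the second summand lies between $0$ and $2V/m$ when $\lambda+Z\ge m/2$. It is at most $2m$ on the complementary event, whose probability is exponentially small. For the second limit, $(Y_p)_-\le\tau+|Z|$.

Now $\rho$ is a function of $(Y,V)$, and $V$ is independent of $(\tau,Y)$. By (3.1), Jensen's inequality and (5.2),
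$$J(\pi)\le E\big(E[\rho\wedge m-T\mid Y,V]\big)^2\ \longrightarrow\ E\big(E[\tau\mid Y]+\mu-Y_-\big)^2=J_\mu(G).$$

Compactly supported measures suffice for the infimum in (3.3). Indeed, let $G_n$ be $G$ conditioned on $[0,n]$. By (5.2), $I(F)=1-\int{\rm Var}(\tau\mid Y=y)F(y)\,dy$, so Fatou's lemma gives $\limsup I(F_n)\le I(F)$. Since $k_\mu$ is bounded, $\limsup J_\mu(G_n)\le J_\mu(G)$. This proves the second assertion of the lemma, and $\limsup\Gamma\le\mu^2H(\mu)$.

*Lower bound.* Let $\pi_p$ be arbitrary priors. Along a subsequence realizing $\liminf J(\pi_p)$, the laws of $\tau$ converge vaguely on $[0,\infty)$ to $\omega G$, where $\omega\in[0,1]$ and $G$ is a probability measure.

Fix a smooth $\chi$ supported in some interval $[-\ell,\ell]$. Put $\psi(y)=2\mu-y_++\chi(y)$ and $\xi(X)=\psi(Y_p)X/\rho$. From $\|h\|^2\ge2\langle\xi,h\rangle-\|\xi\|^2$ and (2.1),
$$J(\pi_p)\ge4\mu^2+E\big[(2\chi'-\chi^2-s_\mu)(Y_p)\big]+2E\Big[\psi(Y_p)\Big(\frac{p-1}\rho-2\mu\Big)\Big].$$

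The last term is at least $-o(1)$. On $\{Y_p<-\ell\}$, we have $\psi=2\mu$ and $(p-1)/\rho\ge(p-1)/m\to2\mu$. On $\{Y_p\ge-\ell\}$, the integrand is bounded in absolute value by $o(1)(1+(Y_p)_+)^2$, and (5.5) applies.

The function $2\chi'-\chi^2-s_\mu$ vanishes on $(-\infty,-\ell)$, is continuous except at $0$, and grows quadratically. The convergence properties of $Y_p$ and (5.5) therefore give
$$\liminf J(\pi_p)\ge4\mu^2+\omega\int(2\chi'-\chi^2-s_\mu)F .$$
The supremum over $\chi$ of $\int(2\chi'-\chi^2)F$ is $I(F)$. By (5.1) and $H\le4$,
$$\liminf J(\pi_p)\ge(1-\omega)\,4\mu^2+\omega J_\mu(G)\ge\mu^2H(\mu).$$
Lemma 2.1(b) completes the proof. □
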